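\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}

\title{Blind sets of narrow extrinsic networks on manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An extrinsic deep neural network (eDNN) embeds a $d$-dimensional manifold in a Euclidean space whose dimension is often far larger than the width $P$ of its first layer. We determine what is lost in this step. For every semialgebraic embedding of a compact manifold, either these networks are universal, or their best squared error under input perturbations of radius $r$ has exact order $r^\kappa$ for an integer $\kappa$. The exponent is the codimension of a \emph{blind set}, and characteristic classes bound it independently of the embedding. On planar shape spaces, $\kappa=P-d+O(\log d)$ for every embedding and every $d\le P\le 2d$. For the Veronese--Whitney embedding, $\kappa=2\lceil (P-d)/2\rceil$ whenever a certain binomial coefficient is odd, and the best risk of a $\Lambda$-Lipschitz eDNN is then of exact order $\Lambda^{-\kappa}$. With $50$ landmarks and $100$ neurons the exponent is $4$. Intrinsic networks of width $d+1$ have no such obstruction.
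\end{abstract}

\section{Introduction}

Fang, Ohn, Gupta and Lin \cite{fang} propose two ways of feeding manifold-valued data to a neural network. An \emph{extrinsic deep neural network (eDNN)} is applied after an embedding $J:M\to\R^D$. An \emph{intrinsic deep neural network (iDNN)} is applied after Riemannian log maps. As in the theory for unknown submanifolds \cite{chen,sh}, their widths grow with the sample size $n$. Both architectures then attain the rate $n^{-2\beta/(2\beta+d)}\log^3n$ for $\beta$-H\"older functions, so the theory distinguishes neither the two frameworks nor one embedding from another.

Their experiment on corpus callosum shapes lies in a different regime. The shape space has dimension $96$, its embedding has more than two thousand coordinates, and every hidden layer has $100$ neurons. The first layer is thus wider than the dimension of the manifold, but much too narrow to keep the manifold embedded. This raises the following question: \emph{on how large a set must such a network be wrong, and would another embedding help?}

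Earlier work treats the two extreme cases. The first is universality. Width $d+1$ is necessary and sufficient for scalar ReLU networks on a $d$-dimensional cube \cite{hanin}, and embedding and immersion problems arise for vector outputs \cite{chu,hwang}. On manifolds, width about $2d$ suffices by the classical embedding theorems \cite{ismailov,shen}. On complex projective space, about $2d$ linear measurements are necessary for injectivity \cite{hmw}. The second case allows failure on a negligible set. Topological obstructions for autoencoders \cite{batson} can be confined to sets of arbitrarily small measure \cite{kvalheim}, and $d+1$ measurements determine almost every point of complex projective space \cite{flammia,huang}. These results do not give the size of the unavoidable error at the widths in between, and we are not aware of any that do.

Our contributions are as follows: (1) we prove that the error of eDNNs under perturbations of radius $r$ obeys an exact power law $r^\kappa$, and we identify $\kappa$ geometrically; (2) we bound $\kappa$ by Stiefel--Whitney classes, and for $2P\ge3d+3$ we characterize its best value over all embeddings up to one neuron; (3) we derive estimation rates and lower bounds on Lipschitz constants which separate eDNNs from iDNNs of the same width; and (4) on planar shape spaces we compute $\kappa$ up to $O(\log d)$ for every embedding, and exactly for the Veronese--Whitney embedding in a range of cases that includes the experiment above.

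Section 2 develops the theory for eDNNs, and Section 3 makes the comparison with iDNNs. Section 4 treats the three manifolds used in \cite{fang}. Section 5 discusses what remains open.

\section{Extrinsic deep neural networks (eDNNs) of fixed width}

\subsection{eDNNs and blind sets}

Let $M\subset\R^N$ be a compact connected smooth manifold of dimension $d\ge1$, without boundary and with any Riemannian metric. We assume that $M$ is a semialgebraic set, which Nash's theorem allows up to diffeomorphism. An \emph{embedding} will mean any continuous injective semialgebraic map $J:M\to\R^D$. The proofs for general embeddings hold verbatim with ``globally subanalytic'' in place of ``semialgebraic'', so they also cover all real-analytic embeddings.

Let $\cE(P)$ be the class of functions $\tilde f\circ J$, where $\tilde f$ is a ReLU network whose first hidden layer has at most $P$ neurons. The depth, the other widths and the weights are unrestricted. Every member has the form
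\begin{equation}\label{eq:form}
f=g\circ A\circ J,\qquad A\in\R^{P\times D},\quad g:\R^P\to\R\text{ continuous}.
\end{equation}
Our lower bounds use only \eqref{eq:form}, so they hold for every continuous activation. In the other direction, ReLU networks of width $P+1$ are dense in the continuous functions on any compact subset of $\R^P$ \cite{hanin}, and a first layer with large biases is affine on $J(M)$. Hence every function \eqref{eq:form} is a uniform limit of members of $\cE(P)$ whose later layers have width at most $P+1$.

Inputs follow a distribution $\mu$ whose density is bounded away from zero and infinity. We write $N_r(S)$ for the open $r$-neighborhood of $S$ in $M$. Besides the usual risk $R(f,f_0)=\int(f-f_0)^2d\mu$, we consider
\[
R_r(f,f_0)=\int_M\ \sup_{x'\in N_r(x)}\big(f(x')-f_0(x')\big)^2\,d\mu(x).
\]
This is the regression version of the error-region adversarial risk \cite{diochnos}. It interpolates between the two measures of error in \cite{fang}, namely $R$ and the squared sup norm.

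The pairs of points that a first layer $A$ confuses form the compact set
\[
G_A=\{(x,y)\in M\times M: AJ(x)=AJ(y)\},
\]
which contains the diagonal $\Delta$. Let $\cG_P$ be the closure of $\{G_A:A\in\R^{P\times D}\}$ in the Hausdorff metric. It is a compact family. We take the closure because $G_A$ is discontinuous in $A$, so that a sequence of first layers may perform better than its limit.

\begin{definition}
A compact semialgebraic set $Z\subset M$ is a \emph{blind set} for width $P$ if some $G\in\cG_P$ satisfies
\begin{equation}\label{eq:blind}
G\subset\Delta\cup(Z\times M)\cup(M\times Z).
\end{equation}
The \emph{blind exponent} $\kappa_J(P)\in\{0,\dots,d\}$ is the largest codimension of a nonempty blind set.
\end{definition}

A blind set need only contain one point of each confused pair. The exponent is nondecreasing in $P$. If $G_{A_i}\to G$ and \eqref{eq:blind} holds, then by compactness
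\begin{equation}\label{eq:fibres}
\text{for each compact }U\subset M\setminus Z,\text{ the largest diameter of a fibre of }A_iJ|_U\text{ tends to }0.
\end{equation}

We freely use dimension theory, $C^1$ stratification and triangulation of semialgebraic sets \cite{vdd}, together with three further facts.
\begin{itemize}
\item[(F1)] A semialgebraic family of nonempty sets has a semialgebraic selection. In a semialgebraic family of sets, the number of connected components is bounded. In a semialgebraic family of functions of one variable, each function is continuous and monotone on the pieces of a partition into boundedly many points and intervals \cite{vdd}.
\item[(F2)] The Hausdorff limits of a uniformly bounded semialgebraic family of compact sets form a semialgebraic family \cite{lion}. In particular, $\cG_P=\{G_t:t\in T\}$ is such a family.
\item[(F3)] If $Z\subset M$ is semialgebraic, then $\mu(N_r(Z))\le C_Z\,r^{d-\dim Z}$ \cite{yomdin}.
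\end{itemize}

\begin{remark}
One pair in $G_A\setminus\Delta$ suffices to defeat an autoencoder, whose target is injective. A scalar target is harder to handle: $A$ is chosen after $f_0$, and it might confuse only pairs on which $f_0$ agrees. The network may also decide at which point of each pair to err. The proof of Theorem \ref{thm:main} addresses both freedoms, uniformly over degenerating sequences of first layers.
\end{remark}

\subsection{Approximation analysis for eDNNs}

The next theorem shows that the blind exponent governs the approximation error exactly.

\begin{theorem}\label{thm:main}
Let $J$ be an embedding, let $P\ge1$, and put $\kappa=\kappa_J(P)$.
\begin{itemize}
\item[(a)] There is $C$ such that $\inf_{f\in\cE(P)}R_r(f,f_0)\le Cr^\kappa$ for every continuous $f_0:M\to[-1,1]$ and every $r\in(0,1]$.
\item[(b)] Suppose $\kappa<d$. For almost every polynomial $f_0$ on $\R^N$ of any sufficiently large degree, there are $\eta,c>0$ such that
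\begin{equation}\label{eq:lower}
\mu\big(N_r(\{|f-f_0|\ge\eta\})\big)\ge c\,r^\kappa\qquad\text{for all }f\in\cE(P),\ r\in(0,1].
\end{equation}
\item[(c)] Suppose $\kappa=d$. Then either $\cE(P)$ is dense in $C(M)$, or \eqref{eq:lower} holds for some polynomial $f_0$.
\end{itemize}
Consequently, unless $\cE(P)$ is dense in $C(M)$,
\[
\sup_{f_0\in C(M),\,|f_0|\le1}\ \inf_{f\in\cE(P)}R_r(f,f_0)\asymp r^{\kappa},\qquad 0<r\le1 .
\]
\end{theorem}

\begin{proof}
(a) Take a blind set $Z$ of codimension $\kappa$, put $U=M\setminus N_r(Z)$, and fix $\varepsilon>0$. By \eqref{eq:fibres}, there is $A$ such that $f_0$ oscillates by less than $\varepsilon$ on each fibre of $AJ|_U$. By compactness, the same holds on the preimage of a small neighborhood of any point of $\R^P$. A partition of unity therefore gives a continuous $g:\R^P\to[-1,1]$ with $|g\circ AJ-f_0|\le\varepsilon$ on $U$. Thus
\[
R_r(g\circ AJ,f_0)\le\varepsilon^2+4\mu(N_{2r}(Z)),
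\]
and (F3) gives the claim.

(b) Put $s=d-\kappa\ge1$, so that every blind set has dimension at least $s$. Let $\pi_1,\pi_2:M\times M\to M$ be the projections.

\emph{Step 1: every limit confuses two $s$-dimensional sheets.} For $G\in\cG_P$, let $G^{\rm reg}$ be the set of points near which $G$ is a $C^1$ submanifold of some dimension. Since $G$ is semialgebraic by (F2), this set is open and dense in $G$. Let $G^\circ$ be the open subset of $G^{\rm reg}\setminus\Delta$ on which both $\pi_1|_G$ and $\pi_2|_G$ have rank at least $s$.

We claim that $G^\circ\ne\emptyset$. Let $\Sigma_a\subset G^{\rm reg}$ be the set where $\pi_a|_G$ has rank less than $s$. Stratifying $\Sigma_a$ shows that $\dim\pi_a(\Sigma_a)<s$. Hence the closure $Z$ of $\pi_1(\Sigma_1)\cup\pi_2(\Sigma_2)$ has dimension less than $s$. If $G^\circ$ were empty, the closed set on the right of \eqref{eq:blind} would contain $G^{\rm reg}$, and therefore $G$. Then $Z$ would be blind, which is impossible.

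At a point of $G^\circ$, the kernels of $d\pi_1$ and $d\pi_2$ have codimension at least $s$ in the tangent space, so some $s$-plane meets both trivially. Writing $G$ locally as a graph over its tangent space, we obtain a semialgebraic $C^1$ disc of dimension $s$ in $G^\circ$ through this point. If the disc is small, both projections embed it, with disjoint images.

\emph{Step 2: choice of the target.} Put $b=\dim T$, with $T$ as in (F2). Let $\Pi$ be the space of polynomials up to a fixed degree, at least $2b+1$. By Step 1, each $G_t^\circ$ contains $b+1$ pairs consisting of $2b+2$ distinct points. Members of $\Pi$ take arbitrary values at these points. The subspace
\[
\Pi_t=\{p\in\Pi: p(x)=p(y)\text{ for all }(x,y)\in G_t^\circ\}
\]
therefore has codimension at least $b+1$. The sets $G_t^\circ$, and hence the $\Pi_t$, form a semialgebraic family. So $\bigcup_t\Pi_t$ has dimension less than $\dim\Pi$. Fix any $f_0\in\Pi$ outside this null set.

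\emph{Step 3: from the limit to the networks.} Suppose that \eqref{eq:lower} fails for all $\eta,c>0$. Then there are $f_i=g_i\circ A_iJ$ and $r_i\in(0,1]$ with
\begin{equation}\label{eq:contra}
\mu\big(N_{r_i}(\{|f_i-f_0|\ge1/i\})\big)<r_i^\kappa/i .
\end{equation}
Pass to a subsequence with $G_{A_i}\to G\in\cG_P$. By Step 2, $f_0$ separates some pair in $G^\circ$. Parametrizing a small disc through this pair, we find a closed cube $Q\subset\R^s$, a semialgebraic $C^1$ map $\psi=(\psi^1,\psi^2):Q\to G$, linear maps $L_1,L_2:\R^N\to\R^s$ and $\eta>0$ such that, on $Q$,
\[
|f_0\circ\psi^1-f_0\circ\psi^2|>3\eta,\qquad \|D(L_a\psi^a)-I\|\le\tfrac14\quad(a=1,2).
\]

By (F1), choose a point $\psi_A(z)\in G_A$ nearest to $\psi(z)$, semialgebraically in $(A,z)$. Put $\psi_i=\psi_{A_i}$. Then $\psi_i\to\psi$ uniformly, and each $\psi_i$ is $C^1$ outside a closed null set. On each line parallel to a coordinate axis, each component of $\psi_i-\psi$ has boundedly many monotone pieces, with a bound independent of $i$ and of the line. Integrating along these lines gives
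\[
\int_Q\|D\psi_i-D\psi\|\le C\sup_Q|\psi_i-\psi|\longrightarrow0,
\]
where $D\psi_i$ is the pointwise derivative. For large $i$ there is thus a subset of $Q$ of measure at least $|Q|/2$, at whose points $\psi_i$ is locally $C^1$ and $\|D(L_a\psi_i^a)-I\|\le\frac12$ for both $a$.

Let $S_i=\{|f_i-f_0|\ge\eta\}$. The network $f_i$ takes the same value at $\psi_i^1(z)$ and $\psi_i^2(z)$. For large $i$, the values of $f_0$ at these points differ by more than $2\eta$, so one of them lies in $S_i$. Hence the subset above contains a set $Q_i$ with $|Q_i|\ge|Q|/4$ and $\psi_i^a(Q_i)\subset S_i$ for one index $a$.

On $Q_i$, the Jacobian of $L_a\psi_i^a$ is at least $2^{-s}$. In particular, each point of $Q_i$ is isolated in its fibre. By (F1), the map is at most $C'$-to-one on $Q_i$, with $C'$ independent of $i$. The area formula now gives
\[
|L_a(S_i)|\ge 2^{-s}|Q|/(4C').
\]
Since $L_a$ is Lipschitz on $M$, a maximal $2r$-separated subset of $S_i$ has at least a constant times $r^{-s}$ points. The $r$-balls around these points are disjoint, and each has measure at least a constant times $r^d$. Therefore $\mu(N_r(S_i))\ge cr^{d-s}$ for all $r\in(0,1]$ and all large $i$. This contradicts \eqref{eq:contra}.

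(c) If $\cE(P)$ is not dense, some polynomial $f_0$ lies at uniform distance $\eta>0$ from it. The set $\{|f-f_0|\ge\eta\}$ is then never empty, so its $r$-neighborhood contains an $r$-ball.

Finally, \eqref{eq:lower} implies $R_r(f,f_0)\ge c\eta^2r^\kappa$. We may rescale $f_0$, since $\cE(P)$ is closed under scalar multiplication.
\end{proof}

We next ask how much the exponent depends on the embedding. The link with the topology of $M$ is the following observation.

\begin{lemma}\label{lem:odd}
Let $Z$ be a blind set for width $P$, and let $U\subset M\setminus Z$ be compact. There is a continuous map $\Phi$ from the unit sphere bundle of $TM|_U$ to $S^{P-1}$ with $\Phi(-v)=-\Phi(v)$.
\end{lemma}

\begin{proof}
Fix a small $\delta>0$. For unit vectors $v$ over $U$, the two points $\exp(\pm\delta v)$ lie in a fixed compact subset of $M\setminus Z$, at distance $2\delta$ from each other. By \eqref{eq:fibres}, for large $i$ the vector $A_iJ(\exp(\delta v))-A_iJ(\exp(-\delta v))$ never vanishes. Let $\Phi(v)$ be its direction.
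\end{proof}

Write $\bar w=w(TM)^{-1}$ for the dual Stiefel--Whitney class. Let $\kappa_{\rm top}(P)$ be the largest codimension of a nonempty compact semialgebraic set whose complement in $M$ admits a continuous semialgebraic injection into $\R^P$. Neither quantity involves $J$.

\begin{theorem}\label{thm:top}
\begin{itemize}
\item[(a)] For every embedding, $\kappa_J(P)\ge\min\{P-d,d\}$.
\item[(b)] If $\bar w_m\ne0$ and $P<d+m$, then $\kappa_J(P)\le m$ for every embedding.
\item[(c)] If $2P\ge3d+3$, then $\kappa_{\rm top}(P-1)\le\max_J\kappa_J(P)\le\kappa_{\rm top}(P)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) For $x\ne y$, the equation $AJ(x)=AJ(y)$ imposes $P$ independent linear conditions on $A$. So for almost every $A$, the set $G_A\setminus\Delta$ has dimension at most $2d-P$, and it is empty if $P>2d$. The closure of its first projection is blind.

(b) Suppose that $Z$ is blind and $\dim Z<d-m$. With $\Z/2$ coefficients, duality gives $H^m(M,M\setminus Z)\cong H_{d-m}(Z)=0$. So $\bar w_m$ is nonzero on $M\setminus Z$, and hence on a compact polyhedron $U\subset M\setminus Z$.

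We now use Wu's classical argument \cite{wu}. Let $\lambda$ be the tautological line bundle on the projectivization of $TM|_U$, and put $t=w_1(\lambda)$. Lemma \ref{lem:odd} gives a nowhere zero section of $\lambda^{\oplus P}$. Thus $t^P=0$, and so $t^{d-1+m}=0$. The cohomology of the projectivization is free over $H^*(U)$ on $1,t,\dots,t^{d-1}$, with the relation $\sum_iw_it^{d-i}=0$. In this basis, the coefficient of $t^{d-1}$ in $t^{d-1+m}$ is $\bar w_m|_U\ne0$, a contradiction.

(c) Let $E:M\setminus Z\to\R^{P-1}$ be a continuous semialgebraic injection, which we may take to be bounded. Let $\chi$ be the Euclidean distance to $Z$. Then $J(x)=(x,\chi(x),\chi(x)E(x))$, with the last entry equal to zero on $Z$, is an embedding. Its last $P$ coordinates confuse only points of $Z$. This proves the first inequality.

For the second, let $Z$ be blind for some $J$. Triangulate $M$ so that $Z$ is a full subcomplex. Let $\varphi$ be the sum of the barycentric coordinates at the vertices in $Z$, so that $Z=\{\varphi=1\}$. Halving these coordinates and rescaling the others injects $M\setminus Z$, continuously and semialgebraically, into the compact polyhedron $U=\{\varphi\le\frac12\}$.

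Triangulate $U$. By \eqref{eq:fibres}, for large $i$ the map $A_iJ$ sends disjoint simplices to disjoint sets. The direction of $A_iJ(x)-A_iJ(y)$ then defines a map from the union of the products of disjoint simplices to $S^{P-1}$, which changes sign when $x$ and $y$ are exchanged. Weber's theorem \cite{weber} states that a finite complex of dimension at most $d$ with such a map embeds piecewise linearly in $\R^P$, provided that $2P\ge3d+3$. Hence $M\setminus Z$ has the required injection.
\end{proof}

\subsection{Statistical risk analysis for eDNNs}

Consider the model $y_i=f_0(x_i)+\epsilon_i$, $i=1,\dots,n$, with independent $x_i\sim\mu$ and standard Gaussian errors. The target belongs to a ball $\mathcal H$ of $\beta$-H\"older functions $M\to[-1,1]$. Put $\rho=2\beta/(2\beta+d)$. Rates are understood in probability, uniformly over $\mathcal H$.

\begin{theorem}\label{thm:risk}
Suppose $\kappa=\kappa_J(P)<d$.
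\begin{itemize}
\item[(a)] For any sequence $r=r_n\in(0,1]$, there is an estimator with values in $\cE(P)$ such that
\[
R_r(\hat f,f_0)=O_p\big(r^\kappa+(\log n/n)^\rho\big).
\]
No estimator with values in $\cE(P)$ achieves $o_p(r^\kappa+n^{-\rho})$.
\item[(b)] There are a smooth $f_0\in\mathcal H$ and $c>0$ such that, for every $\Lambda\ge1$ and every $f\in\cE(P)$ that is $\Lambda$-Lipschitz on $M$,
\[
R(f,f_0)\ge c\,\Lambda^{-\kappa}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) On a cube, the optimal rates for this model are $n^{-\rho}$ in squared $L^2$ norm and $(\log n/n)^\rho$ in squared sup norm \cite{stone}. They transfer to $M$ through finitely many charts. Since $R_r\ge R$, the lower bound follows from the first rate and from Theorem \ref{thm:main}(b), applied to a small multiple of a polynomial.

For the upper bound, take a pilot estimator $\check f$ attaining the second rate. Replacing it by an almost nearest element, we may assume that it lies in a fixed countable dense subset of $\mathcal H$. Let $\hat f$ be the first member of a countable dense subset of $\cE(P)$ with $R_r(\hat f,\check f)\le(C+1)r^\kappa$, where this risk is computed with the normalized volume. It exists by Theorem \ref{thm:main}(a). The volume is comparable to $\mu$, and $R_r^{1/2}$ satisfies the triangle inequality. The claim follows.

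(b) Take $f_0\in\mathcal H$ and $\eta\le1$ satisfying \eqref{eq:lower}, and put $r=\eta/(2\Lambda+2\operatorname{Lip}f_0)$. On the neighborhood in \eqref{eq:lower} we have $|f-f_0|\ge\eta/2$. So $R(f,f_0)\ge c\eta^2r^\kappa/4$.
\end{proof}

\begin{remark}
For $0<\kappa<d$, an eDNN of fixed width can therefore reach the risk $n^{-\rho}\log^3n$ of \cite{fang} on this target only if its Lipschitz constant is at least of order $(n^\rho/\log^3n)^{1/\kappa}$. That a topological mismatch forces Lipschitz constants to diverge is known for normalizing flows \cite{cornish}. Here the divergence has an explicit rate, and Theorem \ref{thm:vw} shows that the exponent in (b) can be attained.
\end{remark}

\section{Intrinsic deep neural networks (iDNNs) of fixed width}

\subsection{The iDNN architectures}

An iDNN in the sense of \cite{fang} is a function $\sum_{l=1}^K\tau_l(x)f_l(\log_{x_l}x)$. The $\tau_l$ form a smooth partition of unity with supports inside normal charts, and the $f_l$ are ReLU networks on $\R^d$. Its width is the largest width of the $f_l$. A \emph{tangential} network (tDNN) is a single function $f_1(\log_{x_1}x)$. On the cut locus, $\log_{x_1}x$ denotes a measurable choice of a shortest preimage under $\exp_{x_1}$.

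\subsection{Approximation and risk analysis for iDNNs}

The next statement is a direct consequence of Euclidean results, and we record it for comparison. Related theorems for narrow networks in normal coordinates appear in \cite{kratsios}.

\begin{theorem}\label{thm:idnn}
Every continuous function on $M$ is a uniform limit of iDNNs of width $d+1$, and also of tDNNs of width $d+1$. Each of these classes supports an estimator with $\sup_rR_r(\hat f,f_0)=O_p((\log n/n)^\rho)$. Every smooth function is a uniform limit of iDNNs of width $d+2$ with bounded Lipschitz constants.
\end{theorem}

\begin{proof}
By \cite{hanin}, choose $f_l$ of width $d+1$ within $\varepsilon$ of $f_0\circ\exp_{x_l}$ on the closed ball of radius $\operatorname{diam}M$. Since $\exp_{x_l}\circ\log_{x_l}$ is the identity, both architectures have error at most $\varepsilon$. Approximating the pilot estimator $\check f$ in this way gives the second claim.

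For the third, a smooth function on a ball is a $C^1$ limit of polynomials, and every polynomial is a linear combination of powers of linear forms. Piecewise linear interpolation of these powers gives shallow ReLU networks that converge in $W^{1,\infty}$. On a ball, a shallow network can be evaluated in width $d+2$: we use $d$ neurons for the input, one for the current term and one for the running sum. It remains to note that $\tau_l$ and $\log_{x_l}$ are smooth near the support of $\tau_l$.
\end{proof}

\begin{remark}
An iDNN runs $K$ networks in parallel, but a tDNN has only $d+1$ neurons per layer in total. It escapes Theorem \ref{thm:top} because its log map is discontinuous at the cut locus. The discontinuity does not affect uniform accuracy, since $f_0\circ\exp_{x_1}$ takes the same value at all preimages of a point.
\end{remark}

\section{Blind exponents of specific manifolds}

\subsection{Sphere}

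Let $J$ be the inclusion $S^d\subset\R^{d+1}$. For $P\ge d+1$ the class $\cE(P)$ is dense. For $P\le d$, every first layer is invariant under a reflection, as observed in \cite{cyz}. Every $G\in\cG_P$ then contains the graph of a reflection, so $\kappa_J(P)=0$. The sphere has no intermediate regime.

Axial data behave differently. On $\R\mathrm P^d$ with $d$ a power of two, $\bar w=(1+x)^{-(d+1)}=1+x+\dots+x^{d-1}$. Theorem \ref{thm:top} gives $\kappa_J(P)\in\{P-d,\,P-d+1\}$ for every embedding and all $d\le P\le2d-2$.

\subsection{The planar shape}

The space $\Sigma_2^k$ of planar shapes with $k$ landmarks is $M=\C\mathrm P^q$, where $q=k-2$ and $d=2q$. We use two standard facts. First, $TM\oplus\C\cong L^{\oplus(q+1)}$, where $L$ is the hyperplane bundle. Second, a semialgebraic set of dimension less than $d-2j$ misses some projective subspace $V\cong\C\mathrm P^j$. This follows by counting dimensions, because the unitary group acts transitively.

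Our first result is that the choice of embedding hardly matters.

\begin{theorem}\label{thm:any}
For every embedding $J$ of $\Sigma_2^k$ and all $d\le P\le2d$,
\[
P-d\le\kappa_J(P)\le P-d+2\log_2d+3 .
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm:top}(a). For the upper bound we localize an integrality argument of the Atiyah--Hirzebruch type \cite{ah}, in its standard $\Z/2$-equivariant form. Put
\[
p=\lceil P/2\rceil,\qquad j=p-q+\lfloor\log_2d\rfloor+1 .
\]
It suffices to show $\kappa_J(P)\le2j$. Otherwise $j<q$, and some blind set misses a subspace $V\cong\C\mathrm P^j$. Let $\xi=TM|_V$. The map of Lemma \ref{lem:odd} extends radially to a proper fibre-preserving map $\xi\to V\times\C^p$. It is equivariant for the group $\Z/2$ acting by $-1$ on the fibres.

By the Thom isomorphism in equivariant $K$-theory \cite{segal}, the Thom class of $V\times\C^p$ pulls back to the Thom class of $\xi$ times an element of $K_{\Z/2}(V)=K(V)\otimes R(\Z/2)$. Restrict this identity to the zero section, and evaluate characters at the nontrivial group element. This gives
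\[
2^p=a\cdot\sum_i{\textstyle\bigwedge^i}\xi\qquad\text{for some }a\in K(V)=\Z[\gamma]/(\gamma^{j+1}),\quad\gamma=L-1 .
\]
From $\xi\oplus\C\cong L^{\oplus(q+1)}$ we have $2\sum_i\bigwedge^i\xi=(2+\gamma)^{q+1}$. Hence $a=2^{p-q}(1+\gamma/2)^{-(q+1)}$. The coefficient of $\gamma^j$ is an integer, so $\binom{q+j}{j}$ is divisible by $2^{j-p+q}>d$. But a prime power dividing $\binom{q+j}{j}$ is at most $q+j<d$, a contradiction.
\end{proof}

We now take the Veronese--Whitney embedding $J([u])=uu^*$, where $u=(u_0,\dots,u_q)$ is a unit vector. It agrees with the embedding used in \cite{fang} up to a linear change of coordinates. The condition that $\binom{q+j}{j}$ be odd, used below, says that $j$ and $q$ have no binary digit $1$ in the same position.

\begin{theorem}\label{thm:vw}
Let $J$ be the Veronese--Whitney embedding. Let $1\le j<q$ with $\binom{q+j}{j}$ odd, and let $P\in\{d+2j-1,\,d+2j\}$. Then $\kappa_J(P)=2j$. For almost every polynomial $f_0$ of sufficiently large degree,
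\[
\inf_{f\in\cE(P)}R_r(f,f_0)\asymp r^{2j}\quad(0<r\le1),
\qquad
\inf_{f\in\cE(P),\ \operatorname{Lip}f\le\Lambda}R(f,f_0)\asymp\Lambda^{-2j}\quad(\Lambda\ge1).
\]
The first rate is attained by networks all of whose layers have width at most $d+2j$.
\end{theorem}

The even width $P=d+2j$ is beyond the reach of Theorem \ref{thm:top}(b), and requires the geometry of this embedding. Call $H=aa^*-bb^*$ a \emph{mirror} if $a$ and $b$ are orthonormal. Mirrors form a compact set. Let $\ell_H$ be the complex projective line through $[a]$ and $[b]$. Its image under $J$ is a round two-sphere with poles $aa^*$ and $bb^*$. Let $\sigma_H:\ell_H\to\ell_H$ be the reflection in the equator. Since $J(x)-J(\sigma_Hx)$ is a multiple of $H$,
\begin{equation}\label{eq:mirror}
AH=0\quad\Longrightarrow\quad(x,\sigma_Hx)\in G_A\ \text{ for all }x\in\ell_H .
\end{equation}
A difference $J(x)-J(y)$ with $x\ne y$ is traceless of rank two. So is a nonzero tangent vector $uv^*+vu^*$ at $x=[u]$, where $v\perp u$. Each of them is therefore a multiple of a mirror $H$ with $x\in\ell_H$.

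\begin{lemma}\label{lem:mirror}
Let $\binom{q+j}{j}$ be odd, and let $A$ have $d+2j$ rows. Then every projective subspace $V\cong\C\mathrm P^j$ meets $\ell_H$ for some mirror $H$ with $AH=0$.
\end{lemma}

\begin{proof}
Suppose not, and put $B=AJ$. Then $dB$ is injective at each $x\in V$, and $B(x)\ne B(y)$ whenever $x\in V$ and $y\in M\setminus\{x\}$. Let $\nu$ be the orthogonal complement of $dB(TM|_V)$, a bundle of rank $2j$ over $V$. We have $w(\nu)=(1+h)^{-(q+1)}$, where $h$ generates $H^2(V;\Z/2)$. Thus $w_{2j}(\nu)=\binom{q+j}{j}h^j\neq0$. A smooth section $\zeta$ of $\nu$ transverse to zero therefore has an odd number of zeros.

As in Whitney's double point formula, consider
\[
\Psi:V\times M\to\R^{d+2j},\qquad\Psi(x,y)=B(x)+\varepsilon\zeta(x)-B(y).
\]
For small $\varepsilon>0$, compactness forces $y$ to be close to $x$ at every zero of $\Psi$. If $y$ is close to $x$ and $y\ne x$, then $B(y)-B(x)$ has a nonzero component in $dB(T_xM)$, whereas $\zeta(x)$ has none. So the zeros of $\Psi$ are exactly the points $(x,x)$ with $\zeta(x)=0$. At such a point, the differential $(v,v')\mapsto dB(v-v')+\varepsilon\,d\zeta(v)$ is invertible. Hence $\Psi$ has odd degree. But a map from a closed manifold to a Euclidean space of the same dimension has degree zero.
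\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vw}]
\emph{Upper bound on the exponent.} Identify $M$ with the real algebraic set $J(M)$. Suppose that $Z$ is blind for width $d+2j$, with $\dim Z<d-2j$, and let $G=\lim G_{A_i}$ satisfy \eqref{eq:blind}. The real Zariski closure $\bar Z$ has the same dimension as $Z$, so it misses some $V\cong\C\mathrm P^j$.

By Lemma \ref{lem:mirror}, there are mirrors $H_i\in\ker A_i$ whose lines meet $V$. Pass to a subsequence with $H_i\to H$. Then $\ell_H$ meets $V$, and $G$ contains the graph of $\sigma_H$ by \eqref{eq:mirror}. By \eqref{eq:blind}, the closed set $Z\cap\ell_H$ and its reflection cover $\ell_H$. So $Z$ contains a nonempty open subset of this sphere. A polynomial vanishing on $Z$ then vanishes on the whole sphere, and $\ell_H\subset\bar Z$. This contradicts $\bar Z\cap V=\emptyset$. Thus $\kappa_J(d+2j)\le2j$.

\emph{Lower bound on the exponent.} We truncate the antidiagonal measurements that Heinosaari, Mazzarella and Wolf \cite{hmw} derived from an embedding of James \cite{james}. Let $B=(c_0,\dots,c_{q+j-1})$, where
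\[
c_t(u)=\sum_{a\le b,\ a+b=t}\bar u_au_b .
\]
Since $c_0$ is real, $B=AJ$ for a matrix $A$ with $d+2j-1$ rows. Let $Z_j=\{u_0=\dots=u_{j-1}=0\}$, which has codimension $2j$. Suppose $[u]\notin Z_j$, and let $i<j$ be the index of its first nonzero coordinate. The first nonzero $c_t$ is $c_{2i}=|u_i|^2$. This determines $i$, and also $u_i$ once the phase is fixed by $u_i>0$. For $b=i+1,\dots,q$, the measurement $c_{i+b}$ equals $u_iu_b$ plus terms involving only coordinates of index less than $b$. So $B([u])$ determines $[u]$ among all points of $M$. Hence $Z_j$ is blind and $\kappa_J(d+2j-1)\ge2j$.

\emph{The rates.} The first rate follows from Theorem \ref{thm:main}. Its upper bound uses $d+2j-1$ neurons in the first layer, and hence at most $d+2j$ in the others. The lower bound in the second rate follows from \eqref{eq:lower}, as in Theorem \ref{thm:risk}(b).

For the remaining upper bound, we first note that $B$ is an immersion outside $Z_j$. Indeed, if $dB$ is not injective at $x$, then $x\in\ell_H$ for a mirror $H\in\ker A$. By \eqref{eq:mirror}, all points of $\ell_H$ off the equator lie in $Z_j$. Since $Z_j$ is closed, so does $x$. Thus $B$ embeds $M\setminus Z_j$ as a closed submanifold of the complement of $B(Z_j)$.

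Take a smooth cutoff $\chi:M\to[0,1]$ that vanishes on $N_r(Z_j)$, equals $1$ outside $N_{2r}(Z_j)$, and has Lipschitz constant $O(1/r)$. Then $\chi f_0=g\circ B$ for a smooth function $g$. Approximate $g$ in $W^{1,\infty}$ by a ReLU network, as in Theorem \ref{thm:idnn}. This gives $f\in\cE(d+2j-1)$ with $\operatorname{Lip}f\le C/r$ and $R(f,f_0)\le Cr^{2j}$. For large $\Lambda$ take $r=C/\Lambda$, and for bounded $\Lambda$ take $f=0$.
\end{proof}

\begin{remark}
The corpus callosum experiment in \cite{fang} has $q=48$, $d=96$ and $P=100$. Since $\binom{50}{2}=1225$ is odd, the blind exponent is exactly $4$. Over all depths, the best errors at this first-layer width are of order $r^4$ and $\Lambda^{-4}$. Since $\binom{51}{3}$ is also odd, Theorem \ref{thm:top}(b) shows that no other embedding raises the exponent above $6$. In contrast, tDNNs of width $97$ approximate every continuous function uniformly.
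\end{remark}

\begin{remark}
The parity condition cannot be dropped. For even $q$, Theorem \ref{thm:vw} gives $\kappa_J(d+1)=2$. For $q=2l+1\ge3$, write $u$ as a quaternion vector $(h_0,\dots,h_l)$, with complex scalars acting on the left. The map $(\bar h_0\,\mathrm i\,h_0,\ \bar h_0h_1,\dots,\bar h_0h_l)$ consists of $3+4l=d+1$ real linear functions of $uu^*$. Its first entry is the Hopf map, which determines $h_0$ up to a phase. So it determines $[u]$ unless $h_0=0$, and $\kappa_J(d+1)\ge4$. The value of one spare neuron thus depends on the parity of the number of landmarks.
\end{remark}

\begin{remark}
In quantum tomography, $A$ is a list of $P$ observables on $\C^{q+1}$. The papers \cite{flammia,huang} ask when the set of pure states that $A$ fails to determine can be null, and \cite{hmw} asks when it can be empty. The closure of this set is blind. Our proofs therefore show that its least possible dimension is $2d-P-O(\log d)$ for all $P\ge d$ below the injectivity threshold. Under the hypotheses of Theorem \ref{thm:vw} it is exactly $d-2j$. When $q$ is a power of two, this covers every $P$ from $d+1$ to $2d-2$, and $2d-1$ observables determine all pure states \cite{hmw}.
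\end{remark}

\subsection{Symmetric positive definite matrices (SPD)}

The SPD manifold is not compact, and the matrix logarithm maps it diffeomorphically onto a Euclidean space of the same dimension $d$. With this embedding, eDNNs of width $d+1$ are dense on every compact subset \cite{hanin}. Of the three manifolds in \cite{fang}, only the shape space exhibits the separation.

\section{Discussion}

At fixed width, the approximation error of extrinsic networks is described by one integer, the codimension of a smallest blind set. On planar shape spaces, each additional neuron removes on average one dimension from this set, whichever embedding is used. Extrinsic networks consequently need about twice the width of intrinsic ones to become uniformly accurate.

Our constants are not explicit, so the results do not predict the accuracy differences reported in \cite{fang}. The upper bounds leave depth and weights unrestricted, and the estimators in Theorems \ref{thm:risk} and \ref{thm:idnn} are not empirical risk minimizers. It would be useful to obtain the same rates for such minimizers. It also remains open to find the exact Veronese--Whitney exponent when $\binom{q+j}{j}$ is even, where Theorem \ref{thm:any} leaves a logarithmic gap.

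\end{document}
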